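# THE MOSHE–NEUBERGER–SHAPIRO ENSEMBLE BY COUNTING DEGREES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The equivalence of the Moshe–Neuberger–Shapiro ensemble to free fermions in a harmonic well at finite temperature is proved, for every matrix size and every positive coupling, from the eigenvalue Jacobian and one Gaussian integral. The same integral and Newton's inequality lead to its GUE, Poisson and intermediate statistics in the bulk of the spectrum at large $N$.

---

Since Wigner$^{[1]}$, the eigenvalues of large random matrices have served as the standard picture of energy levels that repel. Moshe, Neuberger and Shapiro$^{[2]}$ found a $U(N)$ invariant ensemble in which the repulsion can be switched off continuously, so that the statistics of the Gaussian Unitary Ensemble (GUE) give way to those of Poisson. Their main result is that its levels are distributed exactly as the positions of $N$ free fermions in a harmonic well at finite temperature. The model has since reappeared in extreme value theory$^{[3]}$ and in the study of trapped Fermi gases$^{[4]}$.

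The derivation in Ref. [2], which the later mathematical accounts$^{[3,5]}$ follow, quotes two formulas. One is Mehler's formula for the oscillator. The other, which carries the difficulty, is the Harish-Chandra–Itzykson–Zuber (HCIZ) integral$^{[6,7]}$. Its known proofs use radial parts of differential operators$^{[6,7]}$, characters$^{[7]}$, symplectic localization$^{[8]}$, the spectra of nested minors$^{[9]}$, or the triangular form of complex matrices$^{[10]}$. Ref. [11] gives a survey.

Closest to this letter are the arguments that multiply invariant functions by the Vandermonde determinant, a device used by Brézin, Itzykson, Parisi and Zuber$^{[12]}$ to turn matrices into fermions. Itzykson and Zuber$^{[7]}$ compute the radial Laplacian and then identify two solutions of a heat equation. Miglioli$^{[13]}$ shows that the HCIZ formula is equivalent to the unitarity of this multiplication between spaces of entire functions. He obtains the unitarity from Harish-Chandra's differential identity, or from the orthogonality of Schur polynomials in the Ginibre ensemble.

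The observation made here is that none of these further inputs is needed. The matrix model and the fermions each define a symmetric operator on antisymmetric polynomials times a Gaussian. Completing a square shows that the two operators agree on leading terms. Their difference is then both symmetric and nilpotent, so it vanishes. Combining symmetry with triangularity is an old device in the theory of orthogonal polynomials$^{[14]}$, but we do not know of its earlier use for this purpose.

We prove the equivalence first, in Eqs. (4)–(10). The rest of the letter derives the level statistics announced in Ref. [2]. Rigorous bulk limits were obtained by Johansson$^{[3]}$ for the grand canonical gas, and by Liechty and Wang$^{[5]}$, through a contour integral over the fugacity, for the matrix ensemble itself. An elementary inequality will take the place of that integral. Their scaling limits for the largest eigenvalue go beyond Ref. [2] and are not treated here.

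Let $\mathcal H$ be the Euclidean space of $N\times N$ hermitian matrices, with $|H|^2={\rm Tr}\,H^2$, and let $dU$ be normalized Haar measure on $U(N)$. Since ${\rm Tr}([U,H][U,H]^\dagger)=|H-UHU^\dagger|^2$, the ensemble of Ref. [2] is

$$
P(H)\,dH\ \propto\ e^{-|H|^2}\Big[\int dU\,e^{-b|H-UHU^\dagger|^2}\Big]dH,\qquad b>0. \tag{1}
$$

In units $\hbar=\omega=1$, put

$$
a=\sqrt{1+4b},\qquad q=e^{-\beta}=\frac{a-1}{a+1},\qquad h=-\frac1{2a}\frac{d^2}{dx^2}+\frac a2x^2 . \tag{2}
$$

Thus $h$ is the oscillator of mass $a=\coth(\beta/2)$, and $\cosh\beta=1+1/(2b)$. The theorem is the following.

*For every $N\ge1$ and $b>0$, the joint density of the unordered eigenvalues of the ensemble (1) is*

$$
\rho(x_1,\dots,x_N)\ \propto\ \det_{ij}\Big(e^{-(b+\frac12)(x_i^2+x_j^2)+2bx_ix_j}\Big)\ \propto\ \det_{ij}\,\langle x_i|e^{-\beta h}|x_j\rangle . \tag{3}
$$

*It is the position density of $N$ noninteracting fermions with one particle Hamiltonian $h$ at inverse temperature $\beta$.*

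Write $\Delta(x)=\prod_{i<j}(x_j-x_i)$, which has degree $M=N(N-1)/2$, and identify $x\in\mathbb R^N$ with a diagonal matrix. The only fact we borrow from random matrix theory is the usual Jacobian$^{[1,15]}$: there is a constant $\kappa>0$ such that, for integrable $\varphi$,

$$
\int_{\mathcal H}\varphi(H)\,dH=\kappa\int_{\mathbb R^N}dy\,\Delta(y)^2\int dU\,\varphi(UyU^\dagger). \tag{4}
$$

On any Euclidean space $E$, of dimension $d$, define $g(X)=e^{-a|X|^2/2}$ and

$$
G_E(X,Y)=\Big(\frac c\pi\Big)^{d/2}e^{-\frac12|X|^2-\frac12|Y|^2-b|X-Y|^2},\qquad c=\frac{(a+1)^2}4=\frac1{(1-q)^2}. \tag{5}
$$

We write $G$ for $G_{\mathbb R}$. The relations $c=b+\frac12+\frac a2$, $cq=b$ and $cq^2=b+\frac12-\frac a2$ give
$G_E(X,Y)g(Y)=g(X)\,(c/\pi)^{d/2}e^{-c|Y-qX|^2}$. The factor multiplying $g(X)$ is a normalized Gaussian centered at $qX$. Hence, for every polynomial $f$ of degree at most $k$,

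$$
\int_E G_E(X,Y)\,f(Y)g(Y)\,dY=\big[\,q^kf(X)+\text{terms of degree}<k\,\big]\,g(X). \tag{6}
$$

The factor $q^k$ is the same in every dimension. We use this to compare two kernels on $\mathbb R^N$:

$$
L_1(x,y)=\kappa\,\Delta(x)\Delta(y)\int dU\,G_{\mathcal H}(x,UyU^\dagger),\qquad
L_2(x,y)=\frac{q^{-M}}{N!}\det_{ij}G(x_i,y_j). \tag{7}
$$

Both are real and continuous, with Gaussian decay. Both are unchanged by $x\leftrightarrow y$, and antisymmetric in the components of either argument. For $L_1$ these symmetries follow from the invariance of $dU$ under inversion and under multiplication by permutation matrices.

Let $V_k\subset L^2(\mathbb R^N)$ consist of the real antisymmetric polynomials of degree at most $k+M$, multiplied by $g$. An antisymmetric polynomial is divisible by $\Delta$. The elements of $V_k$ are therefore the functions $\Delta fg$ with $f$ symmetric of degree at most $k$, and $V_{-1}=0$. We claim that, as integral operators,

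$$
(L_1-q^k)V_k\subset V_{k-1},\qquad (L_2-q^k)V_k\subset V_{k-1}. \tag{8}
$$

For $L_1$, express $f$ through the power sums $\sum_i x_i^r$ and replace these by ${\rm Tr}\,H^r$. This extends $f$ to an invariant polynomial on $\mathcal H$ of degree at most $k$. By (4),

$$
L_1(\Delta fg)(x)=\Delta(x)\int_{\mathcal H}G_{\mathcal H}(x,H)f(H)g(H)\,dH ,
$$

and (6) applies with $E=\mathcal H$. For $L_2$, the $N!$ terms of the determinant act identically on an antisymmetric function, so $L_2$ acts as $q^{-M}G_{\mathbb R^N}$. Now (6) applies with $E=\mathbb R^N$ to the polynomial $\Delta f$, of degree at most $k+M$. In both cases the remainder is antisymmetric and of degree less than $k+M$. This proves (8).

Consequently $D=L_1-L_2$ maps each $V_k$ into $V_{k-1}$. On the finite dimensional space $V_k$ it is symmetric and nilpotent, hence zero. For fixed $x$, the function $D(x,\cdot)$ is thus orthogonal to $g$ times every antisymmetric polynomial. Being antisymmetric itself, it is orthogonal to $g$ times every polynomial. By the completeness of the Hermite functions and continuity,

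$$
L_1(x,y)=L_2(x,y)\qquad\text{for all }x,y. \tag{9}
$$

According to (1) and (4), $\rho(x)$ is proportional to $L_1(x,x)$. So (9) proves the first half of (3).

The second half is (6) for $E=\mathbb R$. The normalized eigenfunction $\psi_k$ of $h$, of energy $k+\frac12$, is $g$ times a real polynomial of degree $k$. In this basis $G$ is triangular with diagonal entries $q^k$. Being symmetric, it is diagonal:

$$
G(x,y)=\sum_{k\ge0}q^k\psi_k(x)\psi_k(y)=q^{-1/2}\langle x|e^{-\beta h}|y\rangle . \tag{10}
$$

The series converges uniformly, because $\psi_k^2\le2\|\psi_k\|_2\|\psi_k'\|_2=O(\sqrt{k+1})$. This completes the proof of (3).

To display the fermions, associate with a finite set $S\subset\{0,1,\dots\}$ the weight $w_S=\prod_{k\in S}q^k$ and the Slater determinant $\Psi_S=\det(\psi_k(x_j))_{k\in S,\,j\le|S|}$. The Cauchy–Binet formula turns (3) into the thermal mixture

$$
\rho=\sum_{|S|=N}\frac{w_S}{Z_N}\,\frac{\Psi_S^2}{N!},\qquad
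Z_m=\sum_{|S|=m}w_S=\frac{q^{m(m-1)/2}}{\prod_{l=1}^m(1-q^l)} . \tag{11}
$$

Here $Z_m$ is evaluated by summing a geometric series for the lowest element of $S$ and for each gap. At fixed $N$ the two extremes follow by dominated convergence. As $b\to0$, (1) becomes the GUE. As $b\to\infty$, the first determinant in (3) tends almost everywhere to $\prod_ie^{-x_i^2}$, and the levels become independent.

We turn to large $N$ and to the correlation functions $R_n=\frac{N!}{(N-n)!}\int\rho\,dx_{n+1}\cdots dx_N$. Expanding $\Psi_S$ along its first $n$ columns and using orthonormality gives

$$
R_n=\sum_{|I|=n}\Pr(I\subset S)\,\Psi_I^2 , \tag{12}
$$

where the $N$-element set $S$ has probability $w_S/Z_N$. In the grand canonical gas of fugacity $z$ the states are occupied independently. The corresponding sum is then, by Cauchy–Binet,

$$
R_n^{z}=\sum_{|I|=n}\Psi_I^2\prod_{k\in I}\frac{zq^k}{1+zq^k}=\det_{i,j\le n}K_z(x_i,x_j),\qquad
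K_z(x,y)=\sum_k\frac{\psi_k(x)\psi_k(y)}{1+e^{\beta k}/z}. \tag{13}
$$

The passage from one gas to the other is justified by a pointwise bound. *For all $b>0$ and $1\le n\le N$,*

$$
R_n^{z_{N-n+1}}\ \le\ R_n\ \le\ R_n^{z_{N+n}},\qquad z_m=\frac{Z_{m-1}}{Z_m}=q\,(e^{\beta m}-1). \tag{14}
$$

Asymptotic comparisons of this kind, and the use of Newton's inequality for inclusion probabilities, are familiar in sampling theory$^{[16]}$.

To prove (14), fix $I$ with $|I|=n$. Let $Y_m$ be the sum of $w_S$ over the $m$-element sets disjoint from $I$, with $Y_m=0$ for $m<0$. Newton's inequality$^{[17]}$ implies that elementary symmetric functions of positive numbers satisfy $Y_m^2\ge Y_{m-1}Y_{m+1}$, and this passes to summable sequences by a limit. So $r_m=Y_{m-1}/Y_m$ is nondecreasing for $m\ge0$.

Since $Z_m=\sum_{J\subset I}w_JY_{m-|J|}$, the ratio $z_m$ is a weighted mean of the $r_{m-j}$ with $0\le j\le\min(m,n)$. Hence $z_m\le r_m\le z_{m+n}$. Now

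$$
\frac1{\Pr(I\subset S)}=\frac{Z_N}{w_IY_{N-n}}=\sum_{J\subset I}\frac1{w_J\,r_{N-n+1}\cdots r_{N-n+|J|}} ,
$$

and every $r$ in this sum lies between $z_{N-n+1}$ and $z_{N+n}$. Replacing all of them by a single number $z$ gives $\prod_{k\in I}(1+1/(zq^k))$. Comparing (12) with (13) term by term proves (14).

Now let $N\to\infty$ with $n$ fixed, and let $b$ vary so that $\beta N\to A\in[0,\infty]$. Since $b^{-1/2}=2\sinh(\beta/2)$, this is the same as $N/\sqrt b\to A$. There are two statements.

*If $A=0$, then uniformly on $\mathbb R^n$*

$$
R_n=(1+o(1))\ \det_{i,j\le n}\big(e^{-b(x_i-x_j)^2}\big)\ \prod_{i=1}^n\frac N{\sqrt\pi}e^{-x_i^2}. \tag{15}
$$

*If $0<A\le\infty$, put $\ell=\sqrt{2N/a}$ and $\lambda=\sqrt{2aN}$. Suppose that all $x_i/\ell$ tend to one point $\xi\in\mathbb R$ and that $\lambda|x_i-x_j|\to u_{ij}\in[0,\infty]$. Then*

$$
\lambda^{-n}R_n\to\det_{i,j\le n}\Phi(u_{ij}),\qquad \Phi(u)=\int_{-\infty}^\infty\frac{dp}{2\pi}\,F_A(p^2+\xi^2)\cos pu . \tag{16}
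$$

*Here $F_A(s)=[1+e^{As}/(e^A-1)]^{-1}$ for finite $A$, $F_\infty$ is the indicator of $s<1$, and $\cos pu$ is read as $0$ when $u=\infty$.*

For $A=0$, both fugacities in (14) are asymptotic to $\beta N\to0$. The sum in (13) lies between $(1+z)^{-n}z^n\det G(x_i,x_j)$ and $z^n\det G(x_i,x_j)$. Since $z\sqrt c=z/(1-q)\sim N$, Eq. (5) gives (15).

For $A>0$ we use the short time propagator, as in Ref. [4], and make the inversion rigorous by Karamata's method$^{[18]}$. No asymptotics of Hermite functions are required. For every $\tau>0$,

$$
\sum_ke^{-\tau k}\psi_k(x)\psi_k(y)=\sqrt{\frac a{\pi(1-e^{-2\tau})}}\ \exp\Big[-\frac a4(x+y)^2\tanh\frac\tau2-\frac a4(x-y)^2\coth\frac\tau2\Big].
$$

Indeed, for $\tau=\beta$ this is (10). The general case follows because $\beta$ is arbitrary and $a$ can be scaled out of the identity. Take $x=x_i$, $y=x_j$, $u=u_{ij}$ and $\tau=t/N$. For each $t>0$ we get

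$$
\frac1\lambda\sum_ke^{-tk/N}\psi_k(x)\psi_k(y)\ \to\ \frac{e^{-t\xi^2-u^2/4t}}{\sqrt{4\pi t}}=\int\frac{dp}{2\pi}\,e^{-t(p^2+\xi^2)}\cos pu . \tag{17}
$$

It remains to replace the exponential by the Fermi factor. As is customary for local Weyl laws$^{[19]}$, we polarize to obtain positive measures on the half line $s\ge0$:

$$
\mu_N^\pm=\frac1\lambda\sum_k\big(\psi_k(x)\pm\psi_k(y)\big)^2\,\delta_{k/N}.
$$

Let $\mu^\pm$ be the image of $(1\pm\cos pu)\,dp/\pi$ under $s=p^2+\xi^2$. Apply (17) to the pairs $(x,x)$, $(y,y)$ and $(x,y)$. It shows that the Laplace transforms of $\mu_N^\pm$ tend to those of $\mu^\pm$ for $t>0$. The continuity theorem$^{[18]}$ says that finite positive measures on the half line converge weakly to a finite measure if their Laplace transforms converge to its transform for all $t\ge0$. So, fixing $0<\gamma<A$, we have $e^{-\gamma s}\mu_N^\pm\to e^{-\gamma s}\mu^\pm$ weakly.

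Write either fugacity in (14) as $z=e^{\beta Ns_N}$. Then $s_N$ tends to $s_*=A^{-1}\log(e^A-1)$, read as $1$ if $A=\infty$, and

$$
\frac1\lambda K_z(x,y)=\frac14\int\frac{d\mu_N^+(s)-d\mu_N^-(s)}{1+e^{\beta N(s-s_N)}} .
$$

Once $\beta N\ge\gamma$, the function $e^{\gamma s}/(1+e^{\beta N(s-s_N)})$ is bounded by $e^{\gamma s_N}$. It tends to $e^{\gamma s}F_A(s)$ uniformly on compact sets that avoid $s=1$, and $\mu^\pm$ have no atoms. The integral therefore converges, and $\lambda^{-1}K_z(x,y)\to\Phi(u)$. Both bounds in (14) have the same limit, which proves (16).

The statistics of Ref. [2] can now be read off. Write $\bar n=R_1$ for the level density, and $C=R_2(x,y)/(\bar n(x)\bar n(y))-1$ for the normalized connected correlation. In the setting of (16), when $\Phi(0)>0$, we have $\bar n\sim\lambda\Phi(0)$ and $C\to-\Phi(u)^2/\Phi(0)^2$. The separation in mean level spacings is $v=\Phi(0)u$.

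If $b/N^2\to0$ and $|\xi|<1$, then $\Phi(u)=\sin(u\sqrt{1-\xi^2})/(\pi u)$. This gives the semicircle and the GUE correlation:

$$
\bar n(x)\sim\frac a\pi\sqrt{\frac{2N}a-x^2},\qquad C\to-\Big(\frac{\sin\pi v}{\pi v}\Big)^2 . \tag{18}
$$

(In Eq. (7) of the preprint of Ref. [2], $\sqrt{2b+1}$ should read $\sqrt{4b+1}$.) If $b/N^2\to\infty$, then (15) gives

$$
\bar n(x)\sim\frac N{\sqrt\pi}e^{-x^2},\qquad C=-e^{-2b(x-y)^2}+o(1). \tag{19}
$$

At separations that are fixed nonzero multiples of $1/N$, the determinant in (15) tends to $1$ for every $n$. This is Poisson statistics.

In the intermediate case $0<A<\infty$ we have $\ell\to\sqrt A$ and $\lambda\sim2N/\sqrt A$, so

$$
\frac{\bar n(x)}N\to\frac1{\pi A}\int\frac{dp}{1+e^{p^2-\nu}},\qquad \nu=\log(e^A-1)-x^2 . \tag{20}
$$

As $\nu\to+\infty$ the integral is asymptotic to $2\sqrt\nu\sim2\sqrt{A-x^2}$. As $\nu\to-\infty$ we have $F_A(p^2+\xi^2)=e^{\nu-Ap^2}(1+O(e^\nu))$, so the density has a Gaussian tail. There $\Phi(0)\sim e^\nu/\sqrt{4\pi A}$ and $\Phi(u)/\Phi(0)=e^{-u^2/4A}+O(e^\nu)$. This ratio tends to zero at every fixed $v>0$, so the levels far out in the tail are uncorrelated.

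Finally take the band center $\xi=0$, and let $A$ become large after $N\to\infty$. Let $\eta$ be a logistic random variable, so that

$$
\Pr(\eta>t)=\frac1{1+e^t},\qquad \mathbb E\,e^{it\eta}=\frac{\pi t}{\sinh\pi t}.
$$

Put $\sigma=\sqrt{(s_*+\eta/A)_+}$ and $\theta=\sigma/\mathbb E\sigma$. Then $F_A(p^2)=\Pr(\sigma>|p|)$. Integrating over $p$ gives $\Phi(0)=\mathbb E\sigma/\pi$ and $\Phi(u)/\Phi(0)=\mathbb E\sin(\pi v\theta)/(\pi v)$.

For all real $s$ we have $|\sqrt{s_+}-\frac12(1+s)|\le\frac12(s-1)^2$. Together with $s_*=1+O(e^{-A})$ and $\mathbb E\eta=0$, this yields $\mathbb E|\theta-1-\eta/2A|=O(A^{-2})$. Therefore, uniformly in $v$,

$$
\lim_{N\to\infty}C=-\Big(\frac{\sin\pi v}{\pi v}\Big)^2\Big[\frac{\pi^2v/2A}{\sinh(\pi^2v/2A)}\Big]^2+O(A^{-2}). \tag{21}
$$

The same estimate gives the number variance. Since (16) holds along arbitrary convergent sequences of points, it holds locally uniformly. The number of levels in $[0,L/\lambda]$ thus has limiting mean $L\Phi(0)$ and limiting variance $L\Phi(0)-\int_{-L}^L(L-|u|)\Phi(u)^2du$. Let primes denote independent copies, so that $F_A(p^2)^2=\Pr(\min(\sigma,\sigma')>|p|)$. By Plancherel's formula, the ratio of variance to mean tends, as $L\to\infty$, to

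$$
1-\frac{\int F_A(p^2)^2dp}{\int F_A(p^2)\,dp}=1-\mathbb E\min(\theta,\theta')=\frac12\,\mathbb E|\theta-\theta'|=\frac1{2A}+O(A^{-2}). \tag{22}
$$

The last step uses $\mathbb E|\eta-\eta'|=2\int e^t(1+e^t)^{-2}dt=2$. Eqs. (21) and (22) are the intermediate statistics of Ref. [2], with error terms.

Only the diagonal of (9) was needed for the ensemble. Off the diagonal, after the Gaussian factors are cancelled, it states that $\Delta(x)\Delta(y)\int dU\,e^{2b\,{\rm Tr}(xUyU^\dagger)}$ is a constant multiple of $\det_{ij}e^{2bx_iy_j}$. The HCIZ formula is thus a by-product of the argument. The proof does not carry over to the orthogonal and symplectic ensembles, since it relies on the Jacobian being the square of the lowest antisymmetric polynomial.

In summary, the kernel of the ensemble (1) and the kernel of free fermions are symmetric and act alike on leading terms, and are therefore equal. This proves the equivalence (3) for all $N$ and all $b>0$. The bound (14) places the correlation functions between those of two grand canonical gases. In the bulk, the statistics are then GUE, intermediate or Poisson according as $b/N^2$ tends to zero, to a positive constant or to infinity.
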